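\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Sharp infinite-horizon Fuk--Nagaev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the probability that a random walk with negative drift ever exceeds $x$, when its i.i.d.\ increments have a finite moment of order $\beta>1$ and are truncated from above at $y$. For $x\ge\lfloor\beta\rfloor y$, we obtain a version of an inequality of Janssen and Zwart whose exponent is $\lfloor x/y\rfloor+1$ instead of $x/y$. Uniformly in this range, we determine the worst case under given moment bounds up to a factor $1+o(1)$ as $y\to\infty$. For smaller $x$ and large $y$, we determine its order. A re-insurance problem serves as an application.
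\end{abstract}

\section{Introduction and main results}

Consider independent copies $X_1,X_2,\dots$ of a real random variable $X$, and for a truncation level $y>0$ put
\[
S_n(y)=\sum_{i=1}^n\min\{X_i,y\},\qquad M(y)=\sup_{n\ge0}S_n(y).
\]
The tail $\PP(M(y)>x)$ describes ruin when claims are capped, and waiting times when job sizes are capped. We ask how large it can be if only moments of $X$ are known. Fix constants $\beta>1$, $\mu<0$, $\mu_\beta^+>0$ and $\mu_\beta^->|\mu|^\beta$, and let $\CC$ be the class of laws of $X$ with
\begin{equation}
\EE X\le\mu,\qquad \EE(X^+)^\beta\le\mu_\beta^+,\qquad \EE(X^-)^\beta\le\mu_\beta^-.
\end{equation}
Any law with $\EE X<0$, $\EE|X|^\beta<\infty$ and $\PP(X>0)>0$ lies in the class defined by its own moments.

The standard tool is Lundberg's inequality \cite{AA},
\begin{equation}\label{lundberg}
\PP(M(y)>x)\le e^{-\gamma(y)x},\qquad \gamma(y)=\sup\{s\ge0:\EE e^{s\min\{X,y\}}\le1\}.
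\end{equation}
By estimating $\gamma(y)$ in the manner of Fuk and Nagaev \cite{FN}, Janssen and Zwart \cite[Theorem 1.1]{JZ} showed that
\begin{equation}\label{jz}
\PP(M(y)>x)\le y^{-(\beta-1)x/y}
\end{equation}
for heavy-tailed $X$, all $x>0$, and $y$ above an explicit threshold. They remark that a further factor of the form $(c\log y)^{-x/y}$ can be gained. The exponent in \eqref{jz} also appears in the estimates used by Kugler and Wachtel \cite{KW} to bound $M(\infty)$. Expansions of the Lundberg exponent for particular truncated tails are given in \cite{AP}.

The exponent $x/y$ ignores the fact that at least $\lfloor x/y\rfloor+1$ jumps are needed to pass $x$. This rounding loss is pointed out in \cite{JZ}. For regularly varying tails and bounded ratios $x/y$, the role of the number of jumps is well documented: see Jelenkovi\'c \cite{Jel} for stationary queues, \cite[Section 4]{JZ} for ruin, and \cite{Ch12,KM,RBZ} for finite horizons. Integer ratios are treated for finite sums in \cite{Ch12,Ch17,CB}. All these results are asymptotic and use the shape of the tail.

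Our first result captures the number of jumps under the moment bounds alone. Define
\begin{equation}
\rho=\rho(y)=\frac{\mu_\beta^+}{|\mu|\,y^{\beta-1}},\qquad
\Phi(s,u)=\sum_{n>u}\frac{s^n(n-u)^n}{n!},
\end{equation}
where the sum runs over integers.

\begin{theorem}\label{thm1}
Let the law of $X$ belong to $\CC$.
\begin{enumerate}
\item[(i)] There is a constant $C_0$ such that
\begin{equation}\label{main-i}
\PP(M(y)>x)\le\Big(\frac{C_0}{y^{\beta-1}}\Big)^{\lfloor x/y\rfloor+1},\qquad y>0,\ x\ge\lfloor\beta\rfloor y.
\end{equation}
\item[(ii)] For each $\eta\in(0,1)$ there is a finite $y_\eta$ such that
\begin{equation}\label{main-ii}
\PP(M(y)>x)\le\Phi(\rho/\eta,\,x/y),\qquad y\ge y_\eta,\ x\ge\lfloor\beta\rfloor y.
\end{equation}
\end{enumerate}
\end{theorem}

The constants $C_0$ and $y_\eta$ are the same for all laws in $\CC$; their values are in \eqref{C0} and \eqref{yeta}. To compare with \eqref{jz}, apply $t^n/n!\le\theta^{-n}e^{\theta t}$ with $\theta=(\beta-1)\log y$ to each term of $\Phi$. This gives
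\[
\Phi(\rho/\eta,x/y)\le y^{-(\beta-1)x/y}\sum_{n>x/y}\Big(\frac{\mu_\beta^+}{\eta|\mu|(\beta-1)\log y}\Big)^n .
\]
So for large $y$ and $x\ge\lfloor\beta\rfloor y$, the bound \eqref{main-ii} contains \eqref{jz} and its logarithmic refinement. At a fixed integer ratio $x/y$ in this range, it is smaller than \eqref{jz} by a factor of order $y^{\beta-1}$.

Our second result shows that $\Phi$ gives the exact asymptotics of the worst case, however large $x/y$ is. Put
\[
\Pi(x,y)=\sup_{\CC}\PP(M(y)>x),\qquad \gamma_*=\inf_{\CC}\gamma(y),\qquad \rho_*=\gamma_*y\,e^{-\gamma_*y}.
\]

\begin{theorem}\label{thm2}
As $y\to\infty$, we have $\rho_*\sim\rho$, $\gamma_*y\sim(\beta-1)\log y$, and
\begin{equation}\label{exact}
\sup_{x\ge\lfloor\beta\rfloor y}\Big|\frac{\Pi(x,y)}{\Phi(\rho_*,x/y)}-1\Big|\to0 .
\end{equation}
Moreover, uniformly in the indicated ranges,
\begin{align}
\Pi(x,y)&\sim\Phi(\rho,x/y), && \lfloor\beta\rfloor y\le x\le y(\log y)^3,\label{near}\\
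\Pi(x,y)&\sim\frac{e^{-\gamma_*x}}{(\beta-1)\log y}, && x\ge y(\log y)^3.\label{far}
\end{align}
\end{theorem}

In particular, \eqref{main-ii} is false for every $\eta>1$. The right side of \eqref{near} is asymptotic to the waiting-time tail of an M/D/1 queue with service time $y$ and load $\rho$; see \eqref{md1}. By \eqref{far}, Lundberg's inequality misses a factor $(\beta-1)\log y$ at high levels even when the best exponent for $\CC$ is used. This resembles Talagrand's missing factor in Hoeffding's inequalities \cite{Tal}. A related extremal question is Schmitter's problem \cite{BGT,Kaas}, which asks for the largest compound Poisson ruin probability given the mean, variance and range of the claims.

Below $\lfloor\beta\rfloor y$, it can pay to use a jump much smaller than $y$. The next theorem covers these remaining levels. We write $t_+=\max\{t,0\}$, and $\asymp$ for equality up to positive factors depending only on $\beta,\mu,\mu_\beta^\pm$.

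\begin{theorem}\label{thm3}
\begin{enumerate}
\item[(i)] For all sufficiently large $y$, all integers $0\le k<\lfloor\beta\rfloor$ and all $0\le r<y$,
\begin{equation}\label{low}
\Pi(ky+r,y)\asymp\frac{1}{y^{\beta k}(1+r)^{\beta-1-k}}\Big(\frac{1+y-r}{y}\Big)^{k+1}+y^{-(\beta-1)(k+2)}.
\end{equation}
\item[(ii)] Fix a non-integer $u\in(0,\lfloor\beta\rfloor)$ and let $n=\lceil u\rceil$. Then
\begin{equation}\label{var}
\lim_{y\to\infty}\frac{\Pi(uy,y)}{\rho^n}=\sup_\nu\int\frac{(z_1+\dots+z_n-u)_+^n}{n!\,(z_1\cdots z_n)^\beta}\,\nu(dz_1)\cdots\nu(dz_n),
\end{equation}
where $\nu$ ranges over probability measures on $(0,1]$. The limit equals $(n-u)^n/n!$ if $u\ge n(1-1/\beta)$, and is strictly larger otherwise.
\end{enumerate}
\end{theorem}

Together, the theorems give the order of $\Pi(x,y)$ for all $x\ge0$ and large $y$. For every fixed ratio $x/y>0$, this order is smaller than \eqref{jz} by a power of $y$.

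A purely exponential bound such as \eqref{lundberg} cannot detect integer ratios, so we argue differently. Using a standard splitting of the drift, we bound $M(y)$ by the sum of two independent suprema, one for the small jumps and one for the large jumps. A union bound for the second leads to a maximization over jump sizes. The main step, Lemma \ref{lem}, shows that the possible gain from small or intermediate jumps is controlled by neighbouring terms of the resulting series. This is what makes the estimate uniform in $x$.

Sections \ref{s2}, \ref{s3} and \ref{s4} contain the proofs of the three theorems. In Section \ref{s5} we return to the re-insurance model of \cite{JZ} and treat integer ratios that are excluded there. Two classical facts on compound Poisson suprema are proved in the appendix in the form in which we use them.

\section{Proof of Theorem \ref{thm1}}\label{s2}

Throughout, $b=\lfloor\beta\rfloor$ and $u=x/y$. We write $I(\cdot)$ for an indicator and set $t_+^0=I(t>0)$. Let $\sigma=(\mu_\beta^++\mu_\beta^-)^{1/\beta}$, so that $\sigma>|\mu|$. For $0<d\le\sigma$, define
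\begin{equation}\label{C0}
H(d)=(2\beta\sigma)^{\beta-1}(\sigma/d)^{\max\{1,\beta-1\}},\qquad C_0=10\cdot4^\beta H(|\mu|/2).
\end{equation}
Note that $H(d)\ge\sigma^\beta/d$.

\paragraph{Separating small and large jumps.}
Let $\varepsilon,\delta\in(0,1)$, and put $c=(1-\varepsilon)|\mu|$ and $\lambda=\rho/(1-\varepsilon)$. Run the truncated walk at the epochs of a unit-rate Poisson process, which does not change its supremum. The steps with $X_i\le\delta y$ and those with $X_i>\delta y$ form independent compound Poisson processes $R$ and $R'$. Thus
\[
M(y)\le Z+W,\qquad Z=\sup_{t\ge0}(R(t)+ct),\quad W=\sup_{t\ge0}(R'(t)-ct),
\]
with $Z$ and $W$ independent. Let $\zeta=Z/y$ and $p=H(\varepsilon|\mu|)(\delta y)^{1-\beta}$. Then
\begin{equation}\label{zeta}
\EE\zeta^{\beta-1}\le H(\varepsilon|\mu|)\,y^{1-\beta},\qquad \PP(\zeta>2j\delta)\le p^j,\quad j=0,1,\dots
\end{equation}
The first bound is Lemma \ref{lemA1}, since $\EE R(1)+c\le-\varepsilon|\mu|$. The second is an iteration in the style of Hoffmann-J{\o}rgensen \cite{HJ}. At its first passage above $\delta y$, the process $R(t)+ct$ is at most $2\delta y$. Hence $\PP(\zeta>2j\delta)\le\PP(\zeta>\delta)\PP(\zeta>2(j-1)\delta)$, and $\PP(\zeta>\delta)\le p$ by Markov's inequality.

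Let $q$ be the jump rate of $R'$, and $yz_1,yz_2,\dots$ its jump sizes. If $W>vy\ge0$, then for some $n\ge1$ the $n$-th jump occurs before time $y(z_1+\dots+z_n-v)/c$. The jump times are independent of the sizes, and the $n$-th one precedes $t$ with probability at most $(qt)^n/n!$. The measure $\nu(dz)=q(yz)^\beta\PP(z_1\in dz)/\mu_\beta^+$ on $[\delta,1]$ has mass at most one, and the union bound reads
\begin{equation}\label{union}
\PP(W>vy)\le\sum_{n\ge0}\lambda^n\int f_n(z,v)\,\nu^{\otimes n}(dz),\qquad
f_n(z,v)=\frac{(z_1+\dots+z_n-v)_+^n}{n!\,(z_1\cdots z_n)^\beta}.
\end{equation}
The term $n=0$ is $I(v<0)$, so \eqref{union} holds for all real $v$. Set
\[
A_n(v)=\max_{z\in[\delta,1]^n}f_n(z,v),\qquad \cA(s,v)=\sum_{n\ge0}s^nA_n(v).
\]
Conditioning on $\zeta$ gives, for all $x\ge0$ and $y>0$,
\begin{equation}\label{basic}
\PP(M(y)>x)\le\EE\cA(\lambda,u-\zeta)\le\sum_{n\ge0}\frac{(\lambda\delta^{-\beta})^n}{n!}\,\EE(n-u+\zeta)_+^n .
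\end{equation}

\paragraph{Proof of (i).}
By monotonicity we may assume that $u=k\ge b$ is an integer. Take $\varepsilon=1/2$, $\delta=1/4$ and $Q=C_0y^{1-\beta}/10$. We may assume $Q\le1/10$, since \eqref{main-i} is trivial otherwise. Each of $\lambda\delta^{-\beta}$, $p$ and $\EE\zeta^{\beta-1}$ is at most $Q$. By \eqref{zeta}, for integers $m\ge1$,
\[
\EE[e^{\zeta-m};\zeta>m]\le\sum_{j\ge0}e^{(j+1)/2}Q^{2m+j}\le2Q^{2m},
\]
and in the same way $\EE e^\zeta\le2$.

Now use $t_+^n/n!\le e^tI(t>0)$ in the last sum of \eqref{basic}. A term with $n<k$ is at most $2Q^{2k-n}$, so these terms add up to at most $3Q^{k+1}$. A term with $n>k$ is at most $2Q^k(eQ)^{n-k}$, so these add up to at most $8Q^{k+1}$. Since $k>\beta-1$, the term $n=k$ is at most
\[
Q^k\big(\EE\zeta^{\beta-1}+\EE[e^\zeta;\zeta>1]\big)\le Q^k(Q+2eQ^2)\le2Q^{k+1}.
\]
The total is at most $13Q^{k+1}\le(10Q)^{k+1}$, which is \eqref{main-i}.

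\paragraph{Proof of (ii).}
We first compare neighbouring coefficients $A_n$.

\begin{lemma}\label{lem}
Let $u\ge b$, $v\in\mathbb R$, $0\le t\le\varepsilon/8$ and $K=(6\beta/\delta)^\beta$. Then
\begin{align}
A_n(v-\tfrac12)&\le2A_{n+1}(v), && n\ge0,\label{La}\\
A_n(u-t)&\le(1+\varepsilon)^nA_n(u)+(8t/\varepsilon)^bA_{n+1}(u), && n\ge0,\label{Lb}\\
A_n(u)&\le(n-u)_+^n/n!+KA_{n-1}(u), && n\ge1.\label{Lc}
\end{align}
\end{lemma}

\begin{proof}
In each case we may assume that the left side is positive, and we let $z$ attain it.

For \eqref{La}, put $D=\sum z_i-v+\frac12>0$. The binomial theorem gives $(D+\frac12)^{n+1}\ge(n+1)D^n/2$. Hence $f_{n+1}((z,1),v)\ge f_n(z,v-\frac12)/2$.

For \eqref{Lb}, put $D=\sum z_i-u>-t$. Then $n>u-t$, so $n\ge b\ge1$. If $t\le\varepsilon D$, the left side is at most $(1+\varepsilon)^nf_n(z,u)$. Otherwise $D+t\le2t/\varepsilon$. As $D+1\ge3/4$, we then have
\[
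f_n(z,u-t)\le(n+1)(4/3)^{n+1}(2t/\varepsilon)^nf_{n+1}((z,1),u)\le(8t/\varepsilon)^nA_{n+1}(u),
\]
and $(8t/\varepsilon)^n\le(8t/\varepsilon)^b$.

For \eqref{Lc}, put $D=\sum z_i-u>0$. Then $n>u\ge b$, so $n>\beta$. If $z=(1,\dots,1)$, we are done. Otherwise some $z_i<1$, and maximality gives $\partial_i\log f_n=n/D-\beta/z_i\le0$. Therefore
\[
n-1-u\ge D-z_i\ge D(1-\beta/n)>0,
\]
which shows that $n-1>\beta$ as well. Deleting the coordinate $z_i$, we obtain
\[
\frac{A_n(u)}{A_{n-1}(u)}\le\frac{D}{nz_i^\beta}\Big(\frac{D}{D-z_i}\Big)^{n-1}
\le\delta^{-\beta}\Big(1+\frac{\beta}{n-\beta}\Big)^{n-1}\le\delta^{-\beta}e^\beta(1+\beta)^{\beta-1}\le K.\qedhere
\]
\end{proof}

We now choose
\begin{equation}\label{yeta}
\varepsilon=\frac{1-\eta}5,\quad h=\frac{|\mu|H(\varepsilon|\mu|)}{\mu_\beta^+},\quad
\delta=\frac14\Big(\frac{\varepsilon^{b+1}}{8^bh}\Big)^{\frac1{b+1-\beta}},\quad
y_\eta=\Big(\frac{\mu_\beta^+h^2K^2}{\varepsilon|\mu|}\Big)^{\frac1{\beta-1}},
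\end{equation}
with $K$ as in the lemma. Since $h\ge1$ and $0<b+1-\beta\le1$, we have $4\delta\le\varepsilon/8$. Let $y\ge y_\eta$, that is, $\rho\le\varepsilon/(hK)^2$, and put $s=(1+\varepsilon)\lambda\le3\rho/2$. Then $p=h\rho\delta^{1-\beta}$, and
\begin{equation}\label{small}
2p^2/\lambda\le2h^2\rho\delta^{-2\beta}\le\varepsilon/2,\qquad Ks\le\varepsilon .
\end{equation}
The series $\cA(s,u)$ converges, because $A_n(u)\le(e\delta^{-\beta})^n\le K^n$.

By \eqref{zeta}, $\EE[\zeta^b;\zeta\le4\delta]\le(4\delta)^{b+1-\beta}h\rho=\varepsilon\rho(\varepsilon/8)^b$. Multiplying \eqref{Lb} by $\lambda^n$ and summing, we get
\[
\EE[\cA(\lambda,u-\zeta);\zeta\le4\delta]\le\cA(s,u)+\frac{\varepsilon\rho}{\lambda}\cA(\lambda,u)\le(1+\varepsilon)\cA(s,u).
\]
For $j\ge1$, the event $\{4j\delta<\zeta\le4(j+1)\delta\}$ has probability at most $p^{2j}$. On this event $\zeta\le j/2$, so $j$ applications of \eqref{La} give $\cA(\lambda,u-\zeta)\le(2/\lambda)^j\cA(\lambda,u)$. By \eqref{small},
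\[
\EE[\cA(\lambda,u-\zeta);\zeta>4\delta]\le\cA(\lambda,u)\sum_{j\ge1}(2p^2/\lambda)^j\le\varepsilon\cA(s,u).
\]
Finally, \eqref{Lc} gives $\cA(s,u)\le\Phi(s,u)+Ks\,\cA(s,u)$. Inserting these three estimates into \eqref{basic} yields
\[
\PP(M(y)>x)\le\frac{1+2\varepsilon}{1-\varepsilon}\,\Phi(s,u)\le(1-\varepsilon)^{-3}\,\Phi\big((1-\varepsilon)^{-2}\rho,u\big).
\]
Every term of $\Phi$ has degree at least one in its first argument, and $(1-\varepsilon)^5\ge\eta$. This proves \eqref{main-ii}.\qed

\medskip\noindent\textbf{Remarks.}
\begin{enumerate}
\item The threshold $y_\eta$ grows only like a power of $1/(1-\eta)$, a fact we use in the next section. Its numerical value is crude, and we do not claim that it lies below the threshold in \cite{JZ}. Part (i) needs no threshold.
\item If $X^-$ is merely integrable, the theorem can be applied to $\max\{X,-T\}$, whose mean tends to $\EE X$ as $T\to\infty$.
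\end{enumerate}

\section{Proof of Theorem \ref{thm2}}\label{s3}

In this section,
\[
\ell=\log y,\qquad \varepsilon=\ell^{-5},\qquad \omega=(\ell/y)^{\min\{1,\beta-1\}},\qquad g=\gamma_*y.
\]
Thus $\rho=O(\omega)$ and $\omega=o(\varepsilon^2)$. All estimates are for large $y$, and are uniform over the laws considered.

To construct examples, we \emph{complete} a measure on $(0,y]$ by placing the missing mass at the point $-c$ that makes the mean equal to $\mu$. Suppose that the measure has $\beta$-th moment $\mu_\beta^+$ and that its mass and first moment are small. Then $c$ is close to $|\mu|$, and the completed law lies in $\CC$ because $\mu_\beta^->|\mu|^\beta$. Let $F_y$ be the completion of an atom of size $\mu_\beta^+y^{-\beta}$ at $y$.

\paragraph{Two properties of $\Phi$.}
Let $u\ge1$ and $\phi_n=s^n(n-u)^n/n!$. For $n\ge2u$ we have $\phi_{n+1}/\phi_n\le se^{n/(n-u)}\le e^2s$. Hence $\Phi(s,u)=(1+O(s))\sum_{u<n\le3u}\phi_n$ as $s\to0$, uniformly in $u$. It follows that
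\begin{equation}\label{stab}
\Phi(s',u)\sim\Phi(s,u)\qquad\text{if } s\to0 \text{ and } u\,|s'/s-1|\to0 .
\end{equation}
We also have
\begin{equation}\label{llt}
\Phi(Ge^{-G},u)\sim e^{-Gu}/G\qquad\text{if } G\to\infty\text{ and } u/G^2\to\infty .
\end{equation}
To see this, take $s=Ge^{-G}$, and put $w_n=(G(n-u)-n)/\sqrt u$ and $J(t)=t-\log(1+t)$. By Stirling's formula, uniformly in $u<n\le3u$,
\[
e^{Gu}\phi_n=e^{-G(n-u)}\frac{(G(n-u))^n}{n!}\sim\frac{\exp\{-nJ(w_n\sqrt u/n)\}}{\sqrt{2\pi n}} .
\]
The points $w_n$ form a grid of mesh $(G-1)/\sqrt u\to0$ whose endpoints tend to $\pm\infty$. For bounded $w_n$ we have $n\sim u$ and $nJ(w_n\sqrt u/n)=w_n^2/2+o(1)$. For all $w_n$, the bound $J(t)\ge\min\{t^2,|t|\}/4$ gives $nJ(w_n\sqrt u/n)\ge\min\{w_n^2,|w_n|\}/12$. So $(G-1)\sum_{u<n\le 3u}e^{Gu}\phi_n$ tends to the integral of the standard normal density, by dominated convergence. This is \eqref{llt}.

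\paragraph{The worst Lundberg exponent.}
Write $Y=\min\{X,y\}$, $\gamma=\gamma(y)$ and $G=\gamma y$. Always $\gamma>0$, and $\EE e^{\gamma Y}=1$ if $\gamma<\infty$. For the law $F_y$, with $q=\mu_\beta^+y^{-\beta}$, this equation gives
\[
q(e^G-1)=(1-q)(1-e^{-\gamma c})\le\gamma(1-q)c=\gamma|\mu|(1+\rho).
\]
Since $g\le G$ and $(e^t-1)/t$ increases, we obtain
\begin{equation}\label{gup}
\rho(e^g-1)\le(1+\rho)g .
\end{equation}
In particular $g=O(\ell)$.

Next take any law in $\CC$ with $g\le G\le g+\omega$, and call such a law \emph{nearly extremal}. We have $\gamma|\EE Y|=\EE[e^{\gamma Y}-1-\gamma Y]$ and $|\mu|\le|\EE Y|\le\sigma$. Also $e^t-1-t=O(|t|^{\min\{2,\beta\}})$ on $(-\infty,\beta]$. Splitting at $\gamma Y=\beta$, as in \cite[Section 2]{JZ}, we find
\begin{equation}\label{mgf}
\gamma\big(|\EE Y|-O(\omega)\big)\le\EE[e^{\gamma Y};\gamma Y>\beta].
\end{equation}
The left side is positive, so $G>\beta$. The function $e^{\gamma z}z^{-\beta}$ increases for $z\ge\beta/\gamma$, so the right side is at most $e^Gy^{-\beta}\mu_\beta^+$. Thus $Ge^{-G}\le\rho(1+O(\omega))$. Letting $G\downarrow g$, we get $g\ge\beta$ and $e^{-g}\le\rho_*\le\rho(1+O(\omega))$. Together with \eqref{gup}, this proves
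\begin{equation}\label{rhostar}
\rho_*=\rho(1+O(\omega)),\qquad g\sim(\beta-1)\ell .
\end{equation}
Consequently $Ge^{-G}=\rho(1+O(\omega))$ for every nearly extremal law.

Such a law must concentrate its positive $\beta$-th moment near $y$. Let $y'=(1-\varepsilon)y$ and $q=\PP(X>y')$. For $\beta/\gamma\le z\le y'$ and large $G$,
\[
e^{\gamma z}z^{-\beta}\le e^Gy^{-\beta}e^{-\varepsilon G}(1-\varepsilon)^{-\beta}\le(1-\varepsilon)e^Gy^{-\beta}.
\]
The right side of \eqref{mgf} is therefore at most $e^Gy^{-\beta}((1-\varepsilon)\mu_\beta^++\varepsilon qy^\beta)$, which gives
\[
|\mu|\le|\EE Y|\le(1-\varepsilon)|\mu|+\varepsilon qy/\rho+O(\omega).
\]
By Markov's inequality, $qy/\rho\le|\mu|(1-\varepsilon)^{-\beta}$. Hence nearly extremal laws satisfy
\begin{equation}\label{conc}
qy=\rho|\mu|(1+O(\varepsilon)),\qquad |\EE Y|=|\mu|(1+O(\varepsilon^2)).
\end{equation}

\paragraph{The range $b\le u\le\ell^3$.}
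Take $\eta=1-\ell^{-5}$. By \eqref{yeta}, $y_\eta$ is bounded by a power of $\ell$, so $y\ge y_\eta$ and $\Pi(x,y)\le\Phi(\rho/\eta,u)$. Conversely, apply Lemma \ref{lemA2}(ii) and \eqref{md1} to $F_y$. This gives $\Pi(x,y)\ge(1-\kappa)\Phi(\kappa e^{-\kappa},u)$ with a load $\kappa=\rho(1+O(\rho))$. By \eqref{stab} and \eqref{rhostar},
\begin{equation}\label{mid}
\Pi(uy,y)\sim\Phi(\rho,u)\sim\Phi(\rho_*,u)\qquad\text{uniformly in } b\le u\le\ell^3.
\end{equation}
In particular \eqref{near} holds.

\paragraph{The range $u\ge\ell^3$.}
Put $x_0=\ell^3y$ and $\psi(v)=\PP(M(y)>v)$. We first estimate $\psi$ on $[x_0-y,x_0]$. By \eqref{mid} and \eqref{llt}, every law in $\CC$ satisfies
\begin{equation}\label{winup}
\psi(v)\le(1+o(1))e^{-\gamma_*v}/g,\qquad x_0-y\le v\le x_0 .
\end{equation}

For the reverse bound, take a nearly extremal law and run the walk in Poisson time. Let $N(t)$ count the steps with $X_i>y'$, and let $R(t)$ be the sum of the other steps. With $c=(1+2\varepsilon)|\mu|$,
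\[
M(y)\ge W'-Z',\qquad W'=\sup_{t\ge0}(y'N(t)-ct),\quad Z'=\sup_{t\ge0}(-R(t)-ct),
\]
and $W'$ and $Z'$ are independent. By \eqref{conc}, $\EE R(1)\ge\EE Y-qy\ge-(1+\varepsilon)|\mu|$. Lemma \ref{lemA1} then gives $\PP(Z'>\varepsilon y)\le H(\varepsilon|\mu|)(\varepsilon y)^{1-\beta}\to0$.

The load of $W'$ is $\kappa=qy'/c=\rho_*(1+O(\varepsilon))$. Thus $\kappa e^{-\kappa}=g'e^{-g'}$ for some $g'=g+O(\varepsilon)$. For $v\in[x_0-y,x_0]$ and $u'=(v+\varepsilon y)/y'$, we have $g'u'=\gamma_*v+O(\varepsilon\ell^4)=\gamma_*v+o(1)$. Now \eqref{md1}, \eqref{llt} and $\gamma\ge\gamma_*$ give
\begin{equation}\label{winlow}
\psi(v)\ge\PP(Z'\le\varepsilon y)\,\PP(W'>u'y')\ge(1-o(1))e^{-\gamma v}/g,\qquad x_0-y\le v\le x_0 .
\end{equation}

These two bounds pass to all higher levels without further loss. For $x>x_0$, let $\tau$ be the first $n$ with $S_n(y)>x-x_0$. The steps are at most $y$, so $x-S_\tau(y)\in[x_0-y,x_0)$ when $\tau<\infty$. By the strong Markov property,
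\[
\psi(x)=\EE[\psi(x-S_\tau(y));\tau<\infty].
\]
For every law in $\CC$, the sequence $e^{\gamma_*S_n(y)}$ is a supermartingale. So $\EE[e^{\gamma_*S_\tau(y)};\tau<\infty]\le1$, and \eqref{winup} extends to $v=x$ with the same error term. For a nearly extremal law, the martingale $e^{\gamma S_{\min\{n,\tau\}}(y)}$ is bounded and tends to zero on $\{\tau=\infty\}$. So $\EE[e^{\gamma S_\tau(y)};\tau<\infty]=1$, and the bound $\psi(v)\ge(1-o(1))e^{-\gamma v}/g$ extends in the same way.

Letting $\gamma\downarrow\gamma_*$ for fixed $x$ and $y$, we conclude that $\Pi(x,y)\sim e^{-\gamma_*x}/g$ uniformly in $x\ge x_0$. This is \eqref{far}. Combined with \eqref{llt} and \eqref{mid}, it gives \eqref{exact}.\qed

\medskip\noindent\textbf{Remarks.}
\begin{enumerate}
\item Sharpness refers to the class $\CC$, and the laws that approach $\Pi(x,y)$ depend on $y$. A fixed law may have a smaller tail.
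\item The value of $\Pi(x,y)$ is unchanged if $X$ is required to be heavy-tailed, as in \cite{JZ}. Indeed, we can mix any member of $\CC$ with a heavy-tailed member. The probability $\PP(M(y)>x)$ is an increasing limit of finite-horizon probabilities, so it is lower semicontinuous in the mixing weight.
\end{enumerate}

\section{Proof of Theorem \ref{thm3}}\label{s4}

Denote the first term on the right of \eqref{low} by $\Theta$. The second term is of order $\rho^{k+2}$. Note that $k+1\le b\le\beta$.

\paragraph{The upper bound in (i).}
Use the last sum in \eqref{basic} with $u=k+r/y$, $\varepsilon=1/2$ and $\delta=1/(4b+4)$. Then $\lambda\delta^{-\beta}$ and $p$ are $O(\rho)$. By \eqref{zeta},
\[
\EE Z^{\beta-1}=O(1),\qquad \EE e^\zeta=O(1),\qquad \EE[e^\zeta;\zeta>\tfrac12]=O(\rho^{b+1}).
\]
Since $(n-u+\zeta)_+^n/n!\le e^{n+\zeta}$, the terms $n\ge k+2$ and the event $\{\zeta>1/2\}$ contribute $O(\rho^{k+2})$. On $\{\zeta\le1/2\}$ the terms $n<k$ vanish, so two terms remain.

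The term $n=k$ vanishes on this event if $r\ge y/2$. If $r<y/2$, it is at most a constant times
\[
y^{-\beta k}\EE[(1+Z)^k;Z>r]\le y^{-\beta k}(1+r)^{k+1-\beta}\EE(1+Z)^{\beta-1}=O(\Theta).
\]
The term $n=k+1$ is at most a constant times
\[
\rho^{k+1}\big((1-r/y)^{k+1}+\EE[\zeta^{k+1};\zeta\le\tfrac12]\big).
\]
The expectation is $O(y^{-k-1})$ if $k+1\le\beta-1$, and $O(\rho)$ otherwise. Since $\rho^{k+1}=O(y^{-\beta k}(1+r)^{k+1-\beta})$, this term is $O(\Theta+\rho^{k+2})$.

\paragraph{The lower bound in (i).}
We apply Lemma \ref{lemA2} to completed laws and keep a single term of \eqref{prabhu}. For $F_y$, the term $n=k+2$ is at least a constant times $\rho^{k+2}$.

Next let $t=\min\{y,2r+t_0\}$, where $t_0$ is a large constant and $y\ge t_0$. Complete the measure with masses $\mu_\beta^+/(2y^\beta)$ at $y$ and $\mu_\beta^+/(2t^\beta)$ at $t$. If $t_0$ is large enough, the law lies in $\CC$, and the parameters in Lemma \ref{lemA2} satisfy $c\le2|\mu|$, $\kappa\le1/2$ and $qt/c\le1$. In the term $n=k+1$, keep only the outcome with $k$ jumps of size $y$ followed by one of size $t$. This bounds $\Pi(ky+r,y)$ from below by a constant times
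\[
y^{-\beta k}t^{-\beta}(t-r)^{k+1}.
\]
If $t<y$, then $t-r\asymp t\asymp1+r$, and the last expression is at least a constant times $\Theta$. If $t=y$, then $1+r\asymp y$, so
\[
\Theta\asymp y^{-\beta(k+1)}(y-r)^{k+1}+y^{-\beta(k+1)}.
\]
The first summand is the bound just found. The second is the order of the probability that the first $k+1$ steps all equal $y$, in which case $M(y)>ky+r$. This proves (i).

\paragraph{Proof of (ii).}
For $v\in(n-1,n)$, let $w(v)=\sup_\nu\int f_n(z,v)\,\nu^{\otimes n}(dz)$. The integrand vanishes unless all $z_i>v-n+1$. It is therefore bounded and locally Lipschitz in $v$, uniformly in $z$. So $w$ is finite and continuous.

Take $v\in(n-1,u)$, $\varepsilon\in(0,1)$ and $\delta=(u-v)/(2n+2)$. By \eqref{zeta} and \eqref{union}, uniformly over $\CC$,
\[
\PP(M(y)>uy)\le\PP(W>vy)+\PP(\zeta>u-v)\le\lambda^nw(v)+O(\rho^{n+1}).
\]
Letting $y\to\infty$, then $\varepsilon\downarrow0$ and $v\uparrow u$, gives the upper bound in \eqref{var}.

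For the lower bound it suffices to consider $\nu$ supported on $[u-n+1,1]$. Complete the measure given by $\PP(X/y\in dz)=\mu_\beta^+(yz)^{-\beta}\nu(dz)$. In Lemma \ref{lemA2} we then have $c\to|\mu|$, $\kappa\to0$, $q\sim\PP(X>0)$, and $D_n\to0$ uniformly. So the $n$-th term of \eqref{prabhu} is $(1+o(1))\rho^n\int f_n(z,u)\,\nu^{\otimes n}(dz)$, and \eqref{var} follows.

It remains to compare $w(u)$ with $(n-u)^n/n!$. Where $f_n(z,u)>0$, we have $\sum z_j-u\le z_i-(u-n+1)\le(n-u)z_i$, and hence
\[
\partial_i\log f_n(z,u)\ge\Big(\frac n{n-u}-\beta\Big)\frac1{z_i}.
\]
If $u\ge n(1-1/\beta)$, this is nonnegative, so the point mass at $1$ is optimal. Otherwise $\log f_n((t,\dots,t),u)$ has derivative $n(n/(n-u)-\beta)<0$ at $t=1$, and a point mass slightly below $1$ gives a larger value.\qed

\medskip\noindent\textbf{Remark.} By \eqref{low}, $\Pi(ky,y)\asymp y^{-\beta k}$ for integers $0\le k<b$. If $\beta$ is not an integer, then $y^{-\beta(b-1)}/\rho^b\to\infty$. In that case the restriction $x\ge by$ cannot be relaxed to $x\ge(b-1)y$ in either part of Theorem \ref{thm1}.

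\section{Application to re-insurance at integer ratios}\label{s5}

In the model of \cite[Section 4]{JZ}, an insurer with capital $x$ earns one unit of premium per claim. The claims $B_i\ge0$ are i.i.d.\ with $\EE B_1<1$, and a re-insurer takes over every claim of size at least $ax$. The ruin probability is
\[
P_a(x)=\PP\Big(\sup_{n\ge0}\sum_{i=1}^n\big[B_iI(B_i<ax)-1\big]>x\Big).
\]
Suppose that $\PP(B_1>x)$ is regularly varying with index $-\alpha<-1$. For non-integer $1/a$, Proposition 4.1 of \cite{JZ} gives asymptotics with decay exponent $(\alpha-1)\lceil1/a\rceil$. At integer values $1/a\ge\alpha-1$, the exponent corresponds to one more claim.

\begin{proposition}
In this model, if $k=1/a$ is an integer with $k\ge\alpha-1$, then
\[
P_a(x)=x^{-(\alpha-1)(k+1)+o(1)},\qquad x\to\infty.
\]
\end{proposition}

\begin{proof}
Put $y=ax$ and $X_i=B_i-1$. Then $B_iI(B_i<y)-1\le\min\{X_i,y\}$, so $P_a(x)\le\PP(M(y)>ky)$. Every $\beta\in(1,\alpha)$ satisfies $\lfloor\beta\rfloor\le k$. Hence \eqref{main-i} gives $P_a(x)=O(x^{-(\beta-1)(k+1)})$, and we let $\beta\uparrow\alpha$.

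Conversely, ruin occurs if at least $k+1$ of the first $\lfloor y/4\rfloor$ claims lie in the open interval $(y-y/(2k+2),\,y)$. Each claim does so with probability $y^{-\alpha+o(1)}$, by regular variation. Since $\alpha>1$, the event has probability $y^{-(\alpha-1)(k+1)+o(1)}$.
\end{proof}

In the same argument, \eqref{jz} would give only the upper bound $x^{-(\alpha-1)k+o(1)}$.

\begin{thebibliography}{99}
\bibitem{AA} S. Asmussen and H. Albrecher. \emph{Ruin Probabilities}, 2nd edition. World Scientific, 2010.
\bibitem{AP} S. Asmussen and M. Pihlsg{\aa}rd. Performance analysis with truncated heavy-tailed distributions. \emph{Methodol. Comput. Appl. Probab.} 7:439--457, 2005.
\bibitem{BGT} P. Brockett, M. Goovaerts and G. Taylor. The Schmitter problem. \emph{ASTIN Bull.} 21:129--132, 1991.
\bibitem{Ch12} A. Chakrabarty. Effect of truncation on large deviations for heavy-tailed random vectors. \emph{Stochastic Process. Appl.} 122:623--653, 2012.
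\bibitem{Ch17} A. Chakrabarty. Large deviations for truncated heavy-tailed random variables: a boundary case. \emph{Indian J. Pure Appl. Math.} 48:671--703, 2017.
\bibitem{CB} A. Chong and K. Borovkov. Large deviation probabilities for sums of censored random variables with regularly varying distribution tails. arXiv:2506.03727, 2025.
\bibitem{FN} D. H. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Teor. Verojatnost. i Primenen.} 16:660--675, 1971.
\bibitem{HJ} J. Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.} 52:159--186, 1974.
\bibitem{JZ} A. J. E. M. Janssen and B. Zwart. Infinite-horizon Fuk--Nagaev inequalities. arXiv:2403.03524, 2024.
\bibitem{Jel} P. R. Jelenkovi\'c. Network multiplexer with truncated heavy-tailed arrival streams. \emph{Proc. IEEE INFOCOM}, 625--632, 1999.
\bibitem{Kaas} R. Kaas. The Schmitter problem and a related problem: a partial solution. \emph{ASTIN Bull.} 21:133--146, 1991.
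\bibitem{KM} C. Kerriou and P. M\"orters. The fewest-big-jumps principle and an application to random graphs. arXiv:2206.14627, 2022.
\bibitem{KiW} J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. \emph{Ann. Math. Statist.} 27:147--161, 1956.
\bibitem{KW} J. Kugler and V. Wachtel. Upper bounds for the maximum of a random walk with negative drift. \emph{J. Appl. Probab.} 50:1131--1146, 2013.
\bibitem{Pr} N. U. Prabhu. On the ruin problem of collective risk theory. \emph{Ann. Math. Statist.} 32:757--764, 1961.
\bibitem{RBZ} C.-H. Rhee, J. Blanchet and B. Zwart. Sample path large deviations for heavy-tailed L\'evy processes and random walks. arXiv:1606.02795v1, 2016.
\bibitem{Tal} M. Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31:689--702, 1995.
\end{thebibliography}

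\appendix
\section{Suprema of compound Poisson processes}

The first lemma is an explicit form of the moment theorem of Kiefer and Wolfowitz \cite{KiW}, obtained by the usual drift argument.

\begin{lemma}\label{lemA1}
Let $R$ be a unit-rate compound Poisson process with jumps distributed as $\xi$, where $\EE|\xi|^\beta\le\sigma^\beta$. Let $c\in\mathbb R$ and $0<d\le\sigma$ satisfy $\EE\xi+c\le-d$. Then $Z=\sup_{t\ge0}(R(t)+ct)$ satisfies $\EE Z^{\beta-1}\le H(d)$, with $H$ as in \eqref{C0}.
\end{lemma}

\begin{proof}
Let $L(t)=R(t)+ct$, $V(t)=L(t)-\inf_{s\le t}L(s)$ and $f(v)=v_+^\beta$. By time reversal, $V(t)$ has the law of $\sup_{s\le t}L(s)$. So $\EE f(V(t))$ is finite and nondecreasing. Since $f'(0)=0$, reflection contributes no boundary term, and
\[
\EE f(V(t))=\int_0^t\EE\big[cf'(V(s))+f(V(s)+\xi)-f(V(s))\big]\,ds,
\]
with $\xi$ independent of $V$. The integrand is thus nonnegative almost everywhere. For almost every $t$, writing $V=V(t)$, we get
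\begin{equation}\label{drift}
\beta d\,\EE V^{\beta-1}\le\EE[f(V+\xi)-f(V)-\xi f'(V)].
\end{equation}

If $\beta\le2$, then $|f'(v)-f'(v')|\le\beta|v-v'|^{\beta-1}$. The right side of \eqref{drift} is then at most $\sigma^\beta$, so $\EE V^{\beta-1}\le H(d)$.

If $\beta>2$, let $m=(\EE V^{\beta-1})^{1/(\beta-1)}$. By Taylor's formula, the right side of \eqref{drift} is at most $\frac12\beta(\beta-1)\EE[\xi^2(V+|\xi|)^{\beta-2}]$. The inequalities of H\"older and Minkowski, applied first to $\xi$ and then to $V$, give
\[
\EE[\xi^2(V+|\xi|)^{\beta-2}]\le\sigma^2\EE(V+\sigma)^{\beta-2}\le\sigma^2(m+\sigma)^{\beta-2}.
\]
Hence either $m\le\beta\sigma$, or $2dm\le(\beta-1)\sigma^2(1+1/\beta)^{\beta-2}\le e\beta\sigma^2$. In both cases $m\le2\beta\sigma^2/d$, that is, $\EE V^{\beta-1}\le H(d)$.

The lemma follows by monotone convergence as $t\to\infty$.
\end{proof}

Part (i) of the second lemma is a classical series for the ruin probability; see Prabhu \cite{Pr}.

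\begin{lemma}\label{lemA2}
Let $\Sigma_n$ be the partial sums of positive i.i.d.\ jumps, let $N$ be an independent Poisson process of rate $q$, and let $c>0$. Assume that the load $\kappa=q\EE\Sigma_1/c$ is less than one, and put $W=\sup_{t\ge0}(\Sigma_{N(t)}-ct)$.
\begin{enumerate}
\item[(i)] For $x\ge0$, with $D_n=q(\Sigma_n-x)_+/c$,
\begin{equation}\label{prabhu}
\PP(W>x)=(1-\kappa)\sum_{n\ge1}\EE\Big[e^{-D_n}\frac{D_n^n}{n!}\Big].
\end{equation}
\item[(ii)] Suppose that $X$ takes values in $\{-c\}\cup(0,y]$, that $e^{-q}=\PP(X=-c)$, and that $\Sigma_1$ has the law of $X$ given $X>0$. Then $\PP(M(y)>x)\ge\PP(W>x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Almost surely, $W>x$ exactly when the process has a last downward passage through $x$ at a positive time. If this happens after $n$ jumps, its time is $t=(\Sigma_n-x)/c>0$. Given the first $n$ jump sizes, $N(t)=n$ has probability $e^{-D_n}D_n^n/n!$. The process then stays at or below $x$ with probability $\PP(W=0)$, which equals $1-\kappa$ by the Pollaczek--Khinchine formula \cite{AA}. Summing over $n$ gives \eqref{prabhu}.

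(ii) The numbers of negative steps between successive positive steps of the walk are independent and geometric. They have the same law as the integer parts of the interarrival times of $N$. Under this coupling, the walk after its $n$-th positive step is at least as high as $\Sigma_{N(t)}-ct$ at its $n$-th jump.
\end{proof}

If all jumps equal $y$, then $W$ is the stationary M/D/1 waiting time, and \eqref{prabhu} becomes
\begin{equation}\label{md1}
\PP(W>uy)=(1-\kappa)\sum_{n>u}e^{-\kappa(n-u)}\frac{(\kappa(n-u))^n}{n!}\ge(1-\kappa)\,\Phi(\kappa e^{-\kappa},u),\qquad u\ge0 .
\end{equation}
The middle expression is also at most $\Phi(\kappa,u)$.

\end{document}
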